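# The Computational Price of Sharpness in Logical Differencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Li and Xu (2023) remove the fixed effects from a monotone network formation model by *logical differencing* and obtain an outer set for the homophily coefficients. This paper shows that, in the worst case, their set cannot be made sharp at feasible cost. We study populations with finitely many types, known linking probabilities, absolute-difference regressors, and unrestricted dependence between covariates and fixed effects. Membership in the sharp identified set can be decided in polynomial time under transferable utility, or when the covariate vector takes two values. It is NP-complete when the vector takes three values. With two or more regressors and many covariate values, it is NP-hard to tell an arbitrarily small sharp set from one containing almost a hemisphere, even under bilateral consent with i.i.d. shocks of unknown distribution. Without any complexity assumption, excluding a false coefficient by monotonicity can require statements about a constant fraction of all types, and exponentially many resolution steps. Finally, if one-way functions secure against circuits exist, there are sequences of models along which the coefficients can be estimated at a polynomial rate, but not consistently in polynomial time.

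## 1 Introduction

This paper asks how much of the information in a network can be extracted when utilities are nontransferable (NTU) and the link function is unknown. The leading example is bilateral consent:

$$D_{ij}=\mathbb 1\{w(X_i,X_j)'\beta_0+A_i\ge\epsilon_{ij}\}\cdot\mathbb 1\{w(X_i,X_j)'\beta_0+A_j\ge\epsilon_{ji}\}.\tag{1}$$

Here $X_i$ is observed, $A_i$ is a fixed effect, and the shocks have an unknown distribution. The fixed effects cannot be subtracted out of (1).

Gao, Li and Xu (2023, henceforth GLX) eliminate them by a logical argument. If $i$ is more popular than $j$ in some group, then $i$ has the higher index with that group or $A_i>A_j$. If the ranking is reversed in a second group, then $j$ has the higher index there or $A_j>A_i$. The two inequalities between fixed effects are incompatible, so one of the index inequalities holds.

GLX note in their Remark 2 that the resulting *tetrad set* is not sharp, and describe this as a price paid for simplicity. One might hope to close the gap by using larger configurations, by longer chains of deduction, or by first recovering the fixed effects. We prove four results that limit such improvements.

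1. **Three covariate values suffice for hardness** (Theorem 1). With two dummy regressors and three covariate cells, deciding membership in the sharp set is NP-complete. With two cells, or with transferable utility (TU), it takes polynomial time.
2. **Bilateral consent can encode any formula** (Theorem 2). With two or more regressors and many covariate values, model (1) with i.i.d. shocks can have any sharp set described by a Boolean formula in strict linear inequalities, within a cap that is almost a hemisphere. The tetrad set meanwhile contains the whole cap. It is NP-hard to tell whether the sharp set is tiny or contains the cap.
3. **Deductions must be large** (Theorem 3). In some populations with $N$ types, every deduction from monotonicity that excludes a given false value passes through a statement about $\Omega(N)$ fixed effects. Every resolution proof has $e^{\Omega(N)}$ steps. This result is unconditional.
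4. **The obstacle extends to estimation** (Theorem 4). Under a standard cryptographic assumption, there are sequences of models, changing with the network size, along which exhaustive search estimates $\beta_0$ at a polynomial rate while polynomial-time procedures cannot distinguish any two values in the cap.

The key idea is to compare two dyads with no common member. Suppose that $st$ links more often than $uv$ although the indexes are equal. Under TU this gives one linear inequality, $A_s+A_t>A_u+A_v$. Under NTU it gives only a disjunction, $A_s>A_u$ OR $A_t>A_v$, and disjunctions can carry a satisfiability problem.

The difficulty is that we cannot choose the disjunctions freely. All of them are generated by one symmetric matrix of probabilities and one configuration of covariates. For Theorem 2, that matrix must also be reproduced exactly by (1), yet be written down without knowing a solution of the formula.

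Our results add to the literature on dyadic link formation with fixed effects, which under TU includes Graham (2017), Candelaria (2020) and Gao (2020). Recent work under NTU obtains tractable procedures by specifying the link function. Li, Shi and Zheng (2024) give an efficient estimator for a known link. Chen and Wu (2026) show that, with logistic shocks, five individuals suffice for a moment restriction free of fixed effects, and that five are necessary for a broad class of regressors. Theorem 3 concerns a different kind of restriction, and shows that no bounded number suffices for sharpness when only monotonicity is used. We know of no earlier computational lower bound for the GLX model. Molinari (2020) surveys the computational difficulties of partial identification in general.

The closest hardness results come from revealed preference theory. Kalyanaraman and Umans (2008, 2009) prove that it is NP-hard to rationalize collections of stable matchings or stable networks. Their unknowns are each agent's preferences over the other agents, whereas we have one network and one scalar per type. Echenique (2014) and Cherchye et al. (2015) prove hardness of testing weak separability. NP-completeness of freely chosen disjunctions of order relations is classical; see Opatrny (1979) and Bodirsky and Kára (2010). Theorem 3 builds on Urquhart (1987) and Ben-Sasson and Wigderson (2001). Theorem 4 uses the commitment idea of Naor (1991), in the tradition of cryptographic lower bounds for learning (Kearns and Valiant, 1994).

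Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 A Monotone Dyadic Model with Finitely Many Types

The researcher observes the covariates $X_i\in\mathbb R^d$ and undirected links $D_{ij}$ of $n$ individuals. The GLX model is

$$\mathbb E[D_{ij}\mid X_i,X_j,A_i,A_j]=\phi\big(w(X_i,X_j)'\beta_0,A_i,A_j\big),\tag{2}$$

with the following ingredients:

- $A_i\in\mathbb R$ is unobserved, and $\beta_0$ lies on the unit sphere $\mathbb S^{d-1}$.
- $\phi$ is unknown and symmetric in its last two arguments.
- $w_h(x,y)=|x_h-y_h|$ for $h=1,\dots,d$, which is the leading specification in GLX.

**Assumption 1** (Monotonicity). *$\phi$ is nondecreasing in all three arguments.*

**Assumption 2** (Sampling). *The pairs $(X_i,A_i)$ are i.i.d. Given all of them, links are independent with probabilities (2).*

The dependence between $X_i$ and $A_i$ is unrestricted. We use two submodels, each with an unknown distribution function $F$.

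- The *TU model* has $\phi(\delta,a,b)=F(\delta+a+b)$.
- The *consent model* has $\phi(\delta,a,b)=F(\delta+a)F(\delta+b)$, with $F$ continuous and strictly increasing where $0<F<1$. This is (1) with i.i.d. shocks.

To pose computational questions we need a finite description of the data distribution. A *population* consists of $N$ equally likely types, integer covariate vectors $x_1,\dots,x_N$, and a symmetric matrix $P$ of rational probabilities. Individuals draw types independently, and two individuals of types $s$ and $t$ link with probability $P_{st}$, independently across dyads. Write $W_{st}=w(x_s,x_t)$.

The *sharp set* $B^\sharp$ consists of all $\beta$ for which some model satisfying Assumptions 1 and 2, with coefficient $\beta$, generates the same distribution of observables for every $n$. That model need not have finitely many types. Define $B^{TU}$ and $B^C$ in the same way for the two submodels.

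Let $\rho_s(x)$ be the average of $P_{su}$ over the types $u$ with $x_u=x$. The *tetrad set* $B_0$ of GLX excludes $\beta$ exactly when there are types $s,t$ and covariate values $\bar x,\underline x$ in the population with

$$\begin{aligned}\rho_s(\bar x)&>\rho_t(\bar x),&\quad w(x_s,\bar x)'\beta&\le w(x_t,\bar x)'\beta,\\ \rho_t(\underline x)&>\rho_s(\underline x),&\quad w(x_t,\underline x)'\beta&\le w(x_s,\underline x)'\beta.\end{aligned}\tag{3}$$

By their Lemma 1, $B^C\subseteq B^\sharp\subseteq B_0$. In a *membership problem*, the input is a population and an integer vector giving the direction of $\beta$.

## 3 Limits to Identification and Estimation

### 3.1 Sharp Identification via Logical Differencing

We first show that logical deduction, carried far enough, loses no information.

**Lemma 1** (Sharp Restrictions). *$\beta\in B^\sharp$ if and only if some $a\in\mathbb R^N$ satisfies, for all types $s,t,u,v$, not necessarily distinct,*

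$$P_{st}>P_{uv}\ \text{ and }\ W_{st}'\beta\le W_{uv}'\beta\quad\Longrightarrow\quad a_s>a_u\ \text{ OR }\ a_t>a_v.\tag{4}$$

Only the ranking of the $a_s$ matters, and breaking ties cannot violate (4). Membership is therefore in NP, with a ranking as the certificate. In several cases the certificate is easy to find.

**Proposition 1** (Tractable Cases).

*(i) $B^{TU}$ is the intersection of a convex cone with $\mathbb S^{d-1}$, and membership in it can be decided in polynomial time.*

*(ii) Membership in $B^\sharp$ can be decided in polynomial time if the $x_s$ take at most two values.*

*(iii) The same holds if $P_{11},\dots,P_{NN}$ are distinct.*

### 3.2 Hardness with Three Covariate Values

Part (ii) cannot be extended to three values. Consider two dummy covariates, both subject to homophily, and ask which one matters more.

We reduce from *not-all-equal satisfiability*. An instance is a list of triples of Boolean variables, and it is satisfiable if some assignment makes no triple constant. This problem is NP-complete (Schaefer, 1978).

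**Theorem 1** (Three Cells). *Let $d=2$. From any such instance one can construct in polynomial time a population with all $x_s\in\{(0,0),(1,0),(0,1)\}$ such that:*

*(i) $B^\sharp$ contains every unit vector with $\beta_2<\beta_1<0$;*

*(ii) if the instance is satisfiable, $B^\sharp$ also contains every unit vector with $\beta_1<\beta_2<0$;*

*(iii) otherwise, $B^\sharp$ contains no vector with $\beta_1\le\beta_2$.*

*Hence membership in $B^\sharp$ is NP-complete for populations with three covariate values.*

By (i), the model is always correctly specified. The hard question is whether the ranking of the two coefficients is identified.

### 3.3 Universality under Bilateral Consent

Theorem 1 uses the full freedom of $\phi$. With more covariate values, the consent model alone gives a stronger conclusion.

Fix $d\ge2$ and a rational $\eta\in(0,1]$. With $\iota=(1,\dots,1)'$, define the cap

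$$H=\{\beta\in\mathbb S^{d-1}:\iota'\beta\le-\eta\}.$$

It contains every unit vector with nonpositive coordinates, and it approaches a hemisphere as $\eta\to0$.

A *formula* $\Psi$ is a conjunction of clauses. Each clause is a disjunction of literals of the form $z$, $\neg z$ or $[c'\beta>0]$, where $z$ is a Boolean variable and $c\in\mathbb Z^d$. Let $|\Psi|$ be the number of occurrences of literals. Let $S(\Psi)$ be the set of $\beta\in\mathbb S^{d-1}$ at which some assignment of the Boolean variables makes $\Psi$ true.

**Theorem 2** (Universality). *From any formula $\Psi$ one can construct in polynomial time a population with $N\le52|\Psi|$ types such that*

$$S(\Psi)\cap H\subseteq B^C\subseteq B^\sharp\subseteq S(\Psi)\qquad\text{and}\qquad H\subseteq B_0.$$

*The types have distinct covariates, all entries of $P$ lie in $[1/2,1]$, and unequal entries differ by at least $1/(20N^2)$.*

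Thus $B^C=B^\sharp=S(\Psi)$ whenever $S(\Psi)\subseteq H$. In contrast with Proposition 1(i), the sharp set can have any finite number of connected components.

Now fix integer vectors $c_1,\dots,c_m$ such that

$$K=\{\beta\in\mathbb S^{d-1}:c_1'\beta>0,\dots,c_m'\beta>0\}$$

is a nonempty subset of $H$. Its diameter may be arbitrarily small. For an ordinary Boolean formula $\Phi$ with three literals per clause, put

$$\Psi_\Phi=\bigwedge_{l\le m}\ \bigwedge_{C\in\Phi}\big([c_l'\beta>0]\vee C\big).\tag{5}$$

Then $S(\Psi_\Phi)$ is the whole sphere if $\Phi$ is satisfiable, and equals $K$ otherwise. Theorem 2 therefore gives the following.

**Corollary 1** (Inapproximability). *It is NP-hard to distinguish populations with $B^C=B^\sharp=K$ from populations with $H\subseteq B^C$.*

The corollary applies to every model lying between the consent model and (2). It also limits outer sets. Take any polynomial-time procedure that never excludes a point of $B^C$, and any rational direction in $H\setminus K$. Unless P = NP, the procedure fails to exclude that direction in some population whose sharp set is $K$.

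### 3.4 Lower Bounds on Logical Deduction

Fix a candidate $\beta^*$. Call $a_s>a_u$ OR $a_t>a_v$ a *data clause* if the premise of (4) holds at $\beta^*$.

A *refutation* of $\beta^*$ is a list of statements about $a\in\mathbb R^N$ that ends in FALSE. Each statement must be a data clause or a logical consequence of at most two earlier statements. Statements may take any form, arithmetic ones included. The *order* of a refutation is the largest number of coordinates of $a$ on which one statement depends.

A *resolution refutation* works with disjunctions of the atoms $o_{st}=[a_s>a_t]$ and their negations. It starts from the data clauses and the order axioms

$$\neg o_{ss},\qquad\neg o_{st}\vee\neg o_{ts},\qquad\neg o_{st}\vee\neg o_{tu}\vee o_{su},\qquad\neg o_{su}\vee o_{st}\vee o_{tu}.$$

It repeatedly infers $C\vee\tilde C$ from $C\vee o$ and $\tilde C\vee\neg o$ until it reaches the empty clause. The GLX argument is a resolution refutation with two inferences. By Lemma 1 and the completeness of resolution, every $\beta^*\notin B^\sharp$ has a resolution refutation.

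**Theorem 3** (Size of Refutations). *Fix $K$ as above. There are $\kappa>0$ and populations with arbitrarily large $N$ such that $B^C=B^\sharp=K$ and, for every $\beta^*\in H\setminus K$:*

*(i) every refutation of $\beta^*$ has order at least $\kappa N$;*

*(ii) every resolution refutation of $\beta^*$ has at least $e^{\kappa N}$ clauses.*

Order $N$ always suffices, so (i) is optimal up to the constant. It implies that every subpopulation with fewer than $\kappa N$ types is consistent with all of $H$ under (2). Otherwise, conjoining its data clauses would give a refutation of smaller order.

### 3.5 Estimation in Polynomial Time

We now give the researcher one sampled network instead of the matrix $P$.

**Assumption 3** (Pseudorandomness). *There are polynomial-time computable maps $G_k:\{0,1\}^k\to\{0,1\}^{2k}$ with the following property. For every family of polynomial-size circuits, the probabilities of accepting $G_k(r)$, with $r$ uniform, and of accepting a uniform string differ by $k^{-\omega(1)}$.*

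Assumption 3 holds if one-way functions secure against polynomial-size circuits exist (Håstad et al., 1999).

**Theorem 4** (Estimation). *Let $d\ge2$ and suppose Assumption 3 holds. There are $\alpha>0$ and, for all large $n$ and all $\beta\in H$, distributions $\Pi_{n,\beta}$ over consent models with true coefficient $\beta$, with the following properties. Let $\mathbb P_{n,\beta}$ be the law of the covariates and links of $n$ individuals sampled from a model drawn from $\Pi_{n,\beta}$.*

*(i) An estimator $\hat\beta$ based on exhaustive search over (4) satisfies*

$$\sup_{\beta\in H}\mathbb P_{n,\beta}\big(\|\hat\beta-\beta\|>n^{-\alpha}\big)\le\exp(-n^\alpha).$$

*(ii) Every randomized polynomial-time algorithm $T$ with values in $\{0,1\}$ satisfies*

$$\sup_{\beta,\tilde\beta\in H}\big|\mathbb P_{n,\beta}(T=1)-\mathbb P_{n,\tilde\beta}(T=1)\big|=n^{-\omega(1)}.$$

*The models can be chosen to satisfy the point identification conditions of GLX (their Assumptions 1′, 2, 3, 4′ and 5).*

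By (ii), no polynomial-time estimator is consistent along these sequences at two different values of $\beta$. Likewise, a polynomial-time test of a value in $H$ that has level 5% over consent models has limiting power at most 5% against every $\mathbb P_{n,\beta}$.

*Remark 1* (Scope). All four theorems are worst-case results. Theorems 1–3 do not impose a common support for $A_i$ given $X_i$, and their populations have ties among the $P_{ss}$, as Proposition 1(iii) leads one to expect. In Theorem 2 the ties arise because shocks are bounded and individuals with identical covariates always link.

Theorem 4 allows common support and a strictly increasing $\phi$, but these hold only with margins that are exponentially small in $n$. It does not conflict with the consistency theorem of GLX, which holds the model fixed. We make no hardness claim under a fixed quantitative overlap condition.

## 4 Conclusion

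When utility is transferable, the sharp restrictions from a finite population form a linear program. When it is not, they can express arbitrary satisfiability problems, even under bilateral consent with i.i.d. shocks. Unless P = NP, some loss of sharpness is therefore unavoidable for any polynomial-time method that assumes only monotonicity, and in the worst case the loss is large.

Two questions remain open. One is whether the consent model stays hard with a bounded number of covariate values. The other is whether a shape restriction on $F$, such as log-concavity, restores tractability.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

*Sufficiency.* Given $a$ satisfying (4), assign the fixed effect $a_s$ to type $s$ and put

$$\phi(\delta,y,\tilde y)=\max\{P_{uv}:W_{uv}'\beta\le\delta,\ a_u\le y,\ a_v\le\tilde y\},\qquad\max\emptyset=0.$$

This function is nondecreasing and symmetric in $(y,\tilde y)$. By (4),

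$$P_{st}=\phi(W_{st}'\beta,a_s,a_t)\quad\text{for all }s,t.\tag{6}$$

*Necessity.* We use the known fact that the observables determine the law of the linking probabilities (compare Aldous, 1981), and include a short argument.

Consider any model with i.i.d. individual variables $Z_i$ and conditionally independent links with probabilities $p(Z_i,Z_j)$. The integral operator $\mathcal T$ with kernel $p$ is self-adjoint, Hilbert–Schmidt, and of norm at most one. For $k\ge2$, the number of $k$-edge paths from $i$ to $j$, divided by $n^{k-1}$, has conditional variance $O(1/n)$ given $(Z_i,Z_j)$. It therefore converges in probability to the kernel of $\mathcal T^k$ at $(Z_i,Z_j)$.

The polynomial $\lambda-\lambda(1-\lambda^2)^l$ contains only powers of degree at least three. Its value at $\mathcal T$ tends to $\mathcal T$ in Hilbert–Schmidt norm as $l\to\infty$, by dominated convergence over the eigenvalues. Hence $p(Z_i,Z_j)$ is an iterated limit in probability of statistics that do not depend on the model. Observationally equivalent models thus give the same joint law to the covariates and linking probabilities of any finite set of individuals.

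With positive probability, the first $3N$ individuals include three of each type. So a model $\phi$ that rationalizes $\beta$ must reproduce the covariates and pairwise probabilities of such a group at some values of the fixed effects. Let $a_s^-\le a_s\le a_s^+$ be the three values for type $s$. Then (6) holds for $s\ne t$. It also holds for $s=t$, because

$$P_{ss}=\phi(0,a_s^-,a_s)\le\phi(0,a_s,a_s)\le\phi(0,a_s,a_s^+)=P_{ss}.$$

Monotonicity and (6) imply (4). ∎

### A.2 Proof of Proposition 1

(i) If $\beta\in B^{TU}$, then (6) holds for a TU function $\phi$. So some $a$ satisfies

$$W_{st}'\beta+a_s+a_t>W_{uv}'\beta+a_u+a_v\quad\text{whenever }P_{st}>P_{uv}.$$

Conversely, these inequalities make $P_{st}$ a nondecreasing function of $W_{st}'\beta+a_s+a_t$, which extends to a distribution function. The system is linear and homogeneous in $(\beta,a)$, which gives both claims.

(ii) If two types have the same covariates and the same row of $P$, delete one. It can later be given the fixed effect of the other.

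For any two remaining types $s,t$ with $x_s=x_t$, some $u$ has $P_{su}\ne P_{tu}$, and (4) then forces the order of $a_s$ and $a_t$. Reject if these forced inequalities contain a cycle. Otherwise they rank each cell completely.

Introduce one Boolean variable for the order of each pair of types from different cells. These variables define a ranking exactly when no triple is cyclic. Every triple contains two types from one cell, so each such condition is a clause in at most two variables. The same is true of each instance of (4). Satisfiability of such clauses can be decided in polynomial time (Aspvall, Plass and Tarjan, 1979).

(iii) Since $W_{ss}=0$, (4) forces $a_s>a_u$ whenever $P_{ss}>P_{uu}$. Only one ranking has to be checked. ∎

### A.3 Proof of Theorem 1

Number the cells $(0,0),(1,0),(0,1)$ as $0,1,2$, with addition modulo 3. There is a type $\langle g,i\rangle$ for each cell $g$ and each *level* $i=1,\dots,L$. There is one further type, $\langle0,0\rangle$, at level 0. A ranking without ties defines the bits

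$$y_{g,i}=\mathbb 1\{a_{\langle g,i\rangle}>a_{\langle g+1,i\rangle}\},\qquad i\ge1.$$

Call $g$ the *sort* of the bit. The six rankings of a level correspond to the six nonconstant triples $(y_{0,i},y_{1,i},y_{2,i})$.

*Step 1: a system of implications.* We impose

$$(y_{0,2},y_{1,2},y_{2,2})=(1,0,1),\tag{7}$$

$$y_{1,1}=1,\tag{8}$$

together with implications $y_{g,j}\Rightarrow y_{g,i}$ for $i\neq j$. We never impose both an implication and its converse.

A new level supplies a free bit of any sort. Two bits of the same sort can be forced to be equal by a cycle of four implications that alternates between them and bits of two new levels. Given one bit of each sort, equating them to the bits of a new level imposes exactly that they are not all equal.

By (7) and (8), the constant 1 is available in every sort. A not-all-equal constraint with two ones then produces the constant 0 in every sort. For two bits of different sorts, two not-all-equal constraints, one with each constant of the third sort, force the bits to be opposite.

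Represent each variable of the instance by a free bit of sort 0. Negating it along the sorts $0\to1\to2$ and along $0\to2\to1$ gives copies of sorts 2 and 1. Each triple of the instance can now be imposed. The resulting system has linear size, and it is solvable exactly when the instance is satisfiable.

*Step 2: the population.* For types $s,t$ at levels $i,j$, set

$$P_{st}=\frac{10(i+j)+\pi_{st}}{20L+10}.$$

The default values of $\pi$ are as follows.

| Cells of the dyad | equal | $\{0,2\}$ | $\{0,1\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| Index | $0$ | $\beta_2$ | $\beta_1$ | $\beta_1+\beta_2$ |
| Default $\pi$ | 6 | 4 | 2 | 0 |

There are three kinds of exception.

- (E1) The dyad $\{\langle0,0\rangle,\langle1,1\rangle\}$ has $\pi=5$.
- (E2) $\pi_{ss}=8$ for $s=\langle2,2\rangle$, and $\pi_{ss}=7$ for $s=\langle0,2\rangle$.
- (E3) For each implication $y_{g,j}\Rightarrow y_{g,i}$, the value for $\{\langle g,i\rangle,\langle g+1,j\rangle\}$ is raised by 1.

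*Step 3: part (iii).* Let $a$ satisfy (4), without ties, at some $\beta$ with $\beta_1\le\beta_2$.

- The diagonal entries at level 2 give (7).
- Comparing the (E1) dyad with $\{\langle0,0\rangle,\langle2,1\rangle\}$ gives (8).
- An (E3) dyad has the same index as $\{\langle g+1,i\rangle,\langle g,j\rangle\}$, which has the default value. Comparing them gives $y_{g,i}=1$ or $y_{g,j}=0$.

So the system of Step 1 is solved, and the instance is satisfiable.

*Step 4: parts (i) and (ii).* Rank higher levels above lower ones. For (ii), rank within levels by a solution of the system. For (i), rank every level with cell 2 first, cell 0 second and cell 1 last. In both cases (7) and all the implications hold.

Suppose $a_s\le a_u$, $a_t\le a_v$ and $W_{st}'\beta\le W_{uv}'\beta$. We must show $P_{st}\le P_{uv}$. Since $0\le\pi\le8$, this is clear unless $s,u$ share a level and $t,v$ share a level. Assume they do.

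First let the indexes be equal. Then the dyads lie in the same column of the table. If the cells are equal, only (E2) matters, and (7) gives $\pi_{st}\le\pi_{uv}$. Otherwise $(u,v)$ is $(s,t)$, or is $(s,t)$ with the cells exchanged. No exchange is possible for (E1), because level 0 has one type. So $\pi_{st}>\pi_{uv}$ would require an (E3) dyad whose implication is violated.

Now let $W_{st}'\beta<W_{uv}'\beta$. In case (ii), the default values increase with the index in steps of 2, so only (E1) could cause a violation. The two dyads at its levels with a higher index are $\{\langle0,0\rangle,\langle0,1\rangle\}$ and $\{\langle0,0\rangle,\langle2,1\rangle\}$. The first has $\pi=6$, and the second is ruled out by (8).

In case (i), a violation would require $st$ to have cells $\{0,2\}$ and $uv$ to have cells $\{0,1\}$. This contradicts $a_s\le a_u$ and $a_t\le a_v$, because cell 2 is ranked first in its level.

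Lemma 1 now gives (i) and (ii). ∎

### A.4 Lemmas 2 and 3 with Proofs

We first turn $\Psi$ into a directed graph. By repeating a literal if needed, assume each clause has at least two. A *wire* from $u$ to $v$ with label $c$ is a directed path of three arcs through two new vertices. Its first arc has label $c$, and the other two have label $0$.

- Each variable $z$ has two *hubs*, $z^+$ and $z^-$.
- Each clause $\ell_1\vee\dots\vee\ell_L$ has hubs $h_1,\dots,h_L$, with indices modulo $L$.
- If $\ell_r=[c'\beta>0]$, add a wire with label $c$ from $h_r$ to $h_{r+1}$.
- If $\ell_r=z$, add four new *terminals* $u,v,\bar u,\bar v$, together called a *switch*. Add wires with label $0$ from $z^+$ to $u$, from $v$ to $z^-$, from $h_r$ to $\bar u$, and from $\bar v$ to $h_{r+1}$.
- If $\ell_r=\neg z$, do the same with $z^+$ and $z^-$ exchanged.

The *gadget* of a variable or clause consists of its hubs and the wires attached to them. The underlying undirected graph is simple and has no cycle shorter than six. Terminals are leaves, and their neighbours are distinct nonterminals.

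Consider the requirements

$$c'\beta>0\ \text{ OR }\ a_u>a_v\qquad\text{for each arc }u\to v\text{ with label }c,\tag{9}$$

$$a_u>a_v\ \text{ OR }\ a_{\bar u}>a_{\bar v}\qquad\text{for each switch}.\tag{10}$$

Each occurrence of a literal *owns* one requirement: (9) for the first arc of its wire, or (10) for its switch.

Given a Boolean assignment and one *marked* position $r^*$ in each clause, define *heights* as follows.

- Allot the numbers $10,20,30,\dots$ to the gadgets in fixed consecutive blocks, one number per hub, with clause gadgets first.
- In a variable gadget, $z^+$ receives the larger number exactly when $z$ is true.
- In a clause gadget, the numbers decrease along $h_{r^*+1},\dots,h_{r^*+L}$.
- On a wire that ends at a hub, each non-hub vertex has the height of that hub plus its distance to it along the wire.
- On a wire that ends at a terminal, each vertex has the height of the starting hub minus its distance from it.

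Different gadgets occupy disjoint, fixed ranges of heights, and variable gadgets lie above clause gadgets.

**Lemma 2.** *(a) If some $a$ satisfies (9) and (10) at $\beta$, then $\beta\in S(\Psi)$. (b) The heights satisfy every requirement except possibly those owned by marked literals that are false.*

*Proof.* (a) Arcs with label $0$ force a strict decrease. Declare $z$ true when $a_{z^+}>a_{z^-}$. In each clause, some $r$ has $a_{h_r}\le a_{h_{r+1}}$.

If $\ell_r=[c'\beta>0]$, then $a$ cannot decrease along the first arc of its wire, so $c'\beta>0$. Otherwise $a_{\bar u}<a_{h_r}\le a_{h_{r+1}}<a_{\bar v}$, and (10) gives $a_u>a_v$. This yields $a_{z^+}>a_{z^-}$ if $\ell_r=z$, and the reverse inequality if $\ell_r=\neg z$. In every case $\ell_r$ is true.

(b) Heights decrease along every arc except possibly the first arc of a wire between two hubs. For $r\ne r^*$, the hub $h_r$ is at least 10 above $h_{r+1}$, and other vertices are within 3 of the hub that defines their height. So the requirement owned by $\ell_r$ holds. If the marked literal is a true index inequality, (9) holds directly. If it is a true Boolean literal, $u$ is higher than $v$. ∎

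The types of the population will be the vertices and the arcs of the graph. Each of at most $2|\Psi|$ occurrences contributes at most 13 vertices and 12 arcs, and each variable contributes two hubs. Hence $N\le52|\Psi|$.

We next place the types on a line so that only intended distances coincide. The method is the usual greedy construction of Sidon sets, with prescribed relations.

**Lemma 3.** *One can compute in polynomial time distinct integers $\xi_s$ such that $\xi_g=(\xi_u+\xi_v)/2$ for each arc $g:u\to v$, and two different dyads of distinct types have the same distance $|\xi_s-\xi_t|$ exactly in the following cases:*

- *(T1) $\{u,g\}$ and $\{v,g\}$, for an arc $g:u\to v$;*
- *(T2) $\{u,\bar u\}$ and $\{v,\bar v\}$, for a switch;*
- *(T3) $\{u,v\}$ and $\{\bar u,\bar v\}$, for a switch.*

*Proof.* Give each vertex a parameter $\theta$. All parameters are free, except that $\theta_{\bar v}=\theta_v+\theta_{\bar u}-\theta_u$ in each switch. View a vertex type as a loop at that vertex, and an arc type as an undirected edge. Let $\xi_s$ be the sum of $\theta$ over the two ends of $s$.

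Suppose $\xi_{s_1}+\xi_{s_2}-\xi_{s_3}-\xi_{s_4}$ vanishes identically in the free parameters, where $\{s_1,s_2\}\ne\{s_3,s_4\}$ as multisets. Let the vector $\nu$ count each vertex among the ends of $s_1,s_2$, minus its count among the ends of $s_3,s_4$. Then $\nu$ is a linear combination of the vectors $e_u+e_{\bar v}-e_v-e_{\bar u}$, one for each switch, where $e$ denotes a unit vector. These vectors have disjoint supports.

*Case 1: $\nu=0$.* The two sides pair up the same four ends. They have no type in common, since otherwise they would be equal. The four types thus form a closed walk that alternates between the sides, with consecutive steps distinct.

Without loops, this walk would be a 4-cycle. With exactly one loop, it would give a triangle. Both are impossible, and two consecutive loops would be equal. So two opposite steps are loops, and the relation is $\xi_u+\xi_v=2\xi_g$ for an arc $g:u\to v$.

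*Case 2: $\nu\ne0$.* For some switch, $u,\bar v$ occur on one side and $v,\bar u$ on the other. No two terminals are adjacent, so each of the four types has one of these terminals as an end. Its other end is the same terminal or that terminal's neighbour. The neighbours are distinct, and $\nu$ vanishes at nonterminals. So all four types are loops, and the relation is $\xi_u+\xi_{\bar v}=\xi_v+\xi_{\bar u}$.

At most $N^4$ expressions $\xi_{s_1}+\xi_{s_2}-\xi_{s_3}-\xi_{s_4}$ are nonzero linear forms. Choose the free parameters one at a time from $\{1,\dots,N^4+1\}$. At each step, avoid the values that make a form vanish when the current parameter is its last one. Then only the two kinds of relation above hold. They imply that the $\xi_s$ are distinct, and rearranging them gives exactly (T1)–(T3). ∎

Call the two dyads in each of (T1)–(T3) *twins*, and call the first one *favoured*. No dyad has more than one twin.

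### A.5 Proof of Theorem 2

*Step 1: the population.* Let $\Gamma=\max(1,\max_c\|c\|_1)$, where $c$ ranges over the labels, and let $M=\lceil40\Gamma N/\eta\rceil$. For a vertex $v$, and for an arc $g:u\to v$ with label $c$, set

$$x_v=M\xi_v\iota,\qquad x_g=M\xi_g\iota+\operatorname{sgn}(\xi_v-\xi_u)\,c.$$

Since $M>2\Gamma$, every coordinate of $x_s-x_t$ has the sign of $\xi_s-\xi_t$. Hence $W_{ug}-W_{vg}=2c$ in (T1), and the twins in (T2) and (T3) have equal $W$. Moreover, for every unit vector $\beta$,

$$\big|W_{st}'\beta-M|\xi_s-\xi_t|\,\iota'\beta\big|\le2\Gamma.\tag{11}$$

Number the distinct positive distances $r=1,2,\dots$ in increasing order, and let $r(s,t)$ be the number of $|\xi_s-\xi_t|$. With $q=1-1/(10N^2)$, set $P_{ss}=1$ and, for $s\ne t$,

$$P_{st}=\begin{cases}q^{10r(s,t)-1}&\text{if }\{s,t\}\text{ is favoured},\\ q^{10r(s,t)}&\text{otherwise}.\end{cases}$$

All exponents are at most $5N^2$. So $P_{st}\ge1/2$, and unequal entries differ by at least $(1-q)/2=1/(20N^2)$. The construction takes polynomial time.

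*Step 2: $B^\sharp\subseteq S(\Psi)$.* Applying (4) to (T1) gives (9), and applying it to (T2) gives (10). Now use Lemma 2(a).

*Step 3: $H\subseteq B_0$.* Let $\beta\in H$. By (11), a dyad at strictly smaller distance has a strictly larger index, and by construction it has a strictly larger probability. This includes distance zero. Therefore

$$\text{the premise of (4) can hold only if }\{s,t\}\text{ is favoured and }\{u,v\}\text{ is its twin.}\tag{12}$$

Covariates are distinct, so $\rho_s(x_u)=P_{su}$. Only the twins in (T1) share a type. Thus (3) would require both arcs $s\to t$ and $t\to s$, and the graph has no such pair.

*Step 4: $S(\Psi)\cap H\subseteq B^C$.* Let $\beta\in S(\Psi)\cap H$. Choose a satisfying assignment and mark a true literal in each clause. Give arc types height 0, and let $a_s$ be $3\Gamma$ times the height of $s$. Then $0\le a_s\le30\Gamma N$.

Call $W_{st}'\beta+a_s$ and $W_{st}'\beta+a_t$ the two *arguments* of the dyad $\{s,t\}$. By (11), all arguments at distance $k$ lie in the interval

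$$Mk\,\iota'\beta+[-2\Gamma,\ 2\Gamma+30\Gamma N].$$

Its length is less than $M\eta$. These intervals are therefore disjoint, move left as $k$ increases, and lie below zero for $k\ge1$.

We claim that a favoured dyad exceeds its twin in its larger argument or in its smaller argument. By Lemma 2(b), the heights satisfy (9) and (10).

- In (T1), the smaller arguments belong to $g$ and differ by $2c'\beta$. If this is not positive, (9) gives $a_u-a_v\ge3\Gamma$, so the larger arguments differ by at least $3\Gamma-2\Gamma>0$.
- In (T2), the indexes are equal and $u,v$ are higher than $\bar u,\bar v$. The claim is then (10).
- In (T3), both arguments of the favoured dyad are larger.

Fix a distance number $r$. We construct a strictly increasing function $\psi_r$ on the arguments at that distance, with $|\psi_r|<2$. Its sum over the two arguments of a dyad will be 1 if the dyad is favoured and 0 otherwise.

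If there is only one dyad, take $\psi_r(y)=\varepsilon(y-\bar y)$, where $\bar y$ is the mean argument and $\varepsilon>0$ is small.

For twins, the claim gives a threshold $\tau$ above which the favoured dyad has $j\in\{1,2\}$ more arguments than its twin. Take

$$\psi_r(y)=\varepsilon y+\lambda\mathbb 1\{y>\tau\}+\mu,$$

and solve the two sum conditions for $(\lambda,\mu)$. The solution is unique and continuous in $\varepsilon$. At $\varepsilon=0$ it has $\lambda=1/j$ and $\mu\in\{0,-1/2\}$. Any sufficiently small $\varepsilon>0$ therefore works.

Define $F(y)=q^{5r-\psi_r(y)}$ at the arguments with distance number $r$. The exponent lies in $(5r-2,5r+2)$. So $F$ takes values in $(0,1)$ and is strictly increasing on the finite set of all arguments at positive distance. Set $F=0$ at a point to their left and $F(0)=1$, interpolate linearly, and extend by constants.

This is a distribution function with a positive density on an interval. For $s\ne t$, the sum conditions give

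$$F(W_{st}'\beta+a_s)\,F(W_{st}'\beta+a_t)=P_{st}.$$

For $s=t$, both sides equal 1 because $a_s\ge0$. Hence $\beta\in B^C$. ∎

### A.6 Proof of Theorem 3

The *width* of a resolution refutation is the largest number of literals in one of its clauses. We use two results of Ben-Sasson and Wigderson (2001).

- **(W1)** There are $\kappa_0>0$ and unsatisfiable formulas $\Phi$ on arbitrarily large numbers $V$ of variables, with three literals per clause and boundedly many occurrences per variable, whose resolution refutations all have width at least $\kappa_0V$. These are the Tseitin formulas on 3-regular expanders.
- **(W2)** If a set of clauses with at most three literals each, on $U$ variables, has a resolution refutation with $R$ clauses, then it has one of width at most $3+O(\sqrt{U\log R})$.

Apply Theorem 2 to the formula (5), with $\Phi$ from (W1). Then $B^C=B^\sharp=K$, $N=\Theta(V)$, and every gadget has bounded size.

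For an arbitrary assignment $\zeta$, mark the first true Boolean literal of each clause, or the first Boolean literal if none is true. Let $a(\zeta)$ be the resulting heights, with arc types at 0. Each coordinate of $a(\zeta)$ depends on at most three variables.

Fix $\beta^*\in H\setminus K$. By (12), every data clause comes from a pair of twins, with the ends matched in one of two ways. It is either a requirement (9) or (10), or it holds at every $a(\zeta)$, because vertices lie above arc types and variable gadgets lie above clause gadgets. By Lemma 2(b), each data clause evaluated at $a(\zeta)$ is therefore implied by a single clause of $\Phi$.

Consider now any list of Boolean functions of $\zeta$ that ends in FALSE. Suppose each function depends on at most $3k$ variables, with $k\ge1$, and is implied by one clause of $\Phi$ or by at most two earlier functions. We claim that

$$9k\ge\kappa_0V.\tag{13}$$

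Write each function as a conjunction of clauses in its own variables. By the completeness of resolution, a clause implied by a set of clauses has a subclause derivable from them without using any other variables. Each step in the list involves at most $9k$ variables. By induction, a subclause of every clause of every function is derivable from $\Phi$ in width $9k$. So the empty clause is derivable in that width, and (W1) gives (13).

(i) Substituting $a(\zeta)$ into a refutation of order $k$ produces such a list. So $k\ge\kappa_0V/9$.

(ii) Take a resolution refutation of $\beta^*$ with $R$ clauses. Fix the value of every atom whose truth at $a(\zeta)$ does not depend on $\zeta$. This gives a refutation, with at most $R$ clauses, of the correspondingly restricted data clauses and order axioms.

Each remaining atom compares two vertices of the same gadget. There are $O(V)$ such atoms, and each depends on at most three variables of $\zeta$. By (W2), the restricted clauses have a refutation of width $k\le3+O(\sqrt{V\log R})$.

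Evaluate that refutation at $a(\zeta)$. The order axioms hold for every real vector, so we again obtain a list as above. Now (13) gives $\log R=\Omega(V)=\Omega(N)$. None of the constants depends on $\beta^*$. ∎

### A.7 Proof of Theorem 4

*Step 1: the models.* Let $k=\lfloor n^\gamma\rfloor$, with $\gamma>0$ chosen below. Write $\sigma(\beta)=-\iota'\beta$ and $J=\{j\in\mathbb Z^d:\|j\|_\infty\le k/\eta+1\}$. For $j\in J$ define

$$K_j=\{\beta\in\mathbb S^{d-1}:|k\beta_h-j_h\sigma(\beta)|<\sigma(\beta)\text{ for }h=1,\dots,d\}.$$

Each $K_j$ is given by $2d$ strict linear inequalities with integer coefficients. Every $\beta\in H$ lies in $K_{j(\beta)}$, where $j(\beta)$ is a nearest integer vector to $k\beta/\sigma(\beta)$.

Within one $K_j$, the vectors $\beta/\sigma(\beta)$ have norm at least $1/\sqrt d$ and differ by at most $2\sqrt d/k$. So $K_j$ has diameter at most $4d/k$.

For a family $y=(y_j)_{j\in J}$ of strings in $\{0,1\}^{2k}$, define a formula $\Psi_y$. It has a selector variable $z_j$ for each $j$, and variables for the inputs and gates of a circuit computing $G_k$. Its clauses state that:

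- every gate is evaluated correctly;
- some $z_j$ is true;
- if $z_j$ is true, each inequality defining $K_j$ holds;
- if $z_j$ is true, each output bit agrees with $y_j$.

Then

$$S(\Psi_y)=\bigcup\{K_j:y_j\text{ is in the range of }G_k\}.$$

The formula has size polynomial in $k$. Choose $\gamma\le1/4$ so small that its population from Theorem 2 has $N\le n^{1/4}$ for large $n$.

To draw from $\Pi_{n,\beta}$, let $y_{j(\beta)}=G_k(r)$ with $r$ uniform, and let the other strings be independent and uniform. Then $\beta\in S(\Psi_y)\cap H$. Take the consent model with coefficient $\beta$ that Theorem 2 provides for this population. Given $y$, the law of the observed network does not depend on $\beta$.

*Step 2: part (i).* With probability at least $1-|J|2^{-k}$, none of the other strings lies in the range of $G_k$. In that event $\beta\in B^\sharp\subseteq K_{j(\beta)}$.

Covariates reveal types. By the Chernoff bound, every type has at least $n/(2N)$ members, except with probability at most $Ne^{-n/(8N)}$. Each $P_{st}$ is then estimated by a link frequency over at least $n^2/(16N^2)$ dyads. By Hoeffding's inequality, all these frequencies have error less than $1/(80N^2)$, except with probability at most

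$$2N^2\exp\{-n^2/(51200N^6)\}=\exp\{-\Omega(\sqrt n)\}.$$

Declare $P_{st}>P_{uv}$ when the first frequency exceeds the second by more than $1/(40N^2)$, taking $N$ to be the number of observed covariate values. On the events above, this recovers every comparison correctly.

For each ranking of the types, (4) is a system of strict linear inequalities in the coefficient. Search over all rankings, and let $\hat\beta$ be any unit solution, or an arbitrary point if there is none. On the same events, Lemma 1 gives $\hat\beta\in B^\sharp$, so $\|\hat\beta-\beta\|\le4d/k$. Part (i) follows for any $\alpha<\gamma$.

*Step 3: part (ii).* From $y$ alone, one can construct the population, sample the network with exponentially small error in total variation, and run $T$. All of this takes time polynomial in $k$.

By Assumption 3, replacing $y_{j(\beta)}$ with a uniform string changes the probability that $T=1$ by $k^{-\omega(1)}$. The bound is uniform, because for each $k$ a circuit can contain the worst values of $n$ and $j(\beta)$ and the best fixing of the remaining random bits. After the replacement all strings are uniform, and the law of the network is the same for every $\beta$. The triangle inequality gives (ii).

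*Step 4: the conditions of GLX.* Modify each model in three ways.

- With probability $2^{-n}$, redraw $A_i$ from a standard normal distribution.
- Independently, with probability $2^{-n}$, redraw $X_i$ uniformly from the unit cube.
- Mix $F$ with the logistic distribution function, giving the latter weight $2^{-n}$.

Now $\phi$ is continuous and strictly increasing, the support of $X_i$ has nonempty interior, and $A_i$ has conditional support $\mathbb R$ given any value of $X_i$. With i.i.d. sampling and our choice of $w$, these are the listed assumptions of GLX. The law of the data changes by $O(n^22^{-n})$ in total variation, so (i) and (ii) continue to hold. ∎
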